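# Optimism Orthogonalizes the Design in Structured Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear bandits on the unit $L_2$ ball of $\mathbb R^p$, played optimistically over an ellipsoid centered at a norm regularized estimate. We ask what regression problem such an algorithm creates for its own estimator, and find that it is a denoising problem. For any centers and radii, and on every sample path, the design matrix acts as a multiple of the identity outside the span of the past centers, up to a logarithmic error.

For every norm this gives regret at most $(1+o(1))\sqrt{2\delta pT}$, where $\delta$ is the denoising risk of the norm. For the standard structures, no other estimator with few refits improves the order. The regularization parameter decays as $t^{-3/4}$, and the customary $t^{-1/2}$ can cause linear regret. We also show that playing two Lasso estimates in turn removes their shrinkage bias.

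## 1 Introduction

In a stochastic linear bandit, an algorithm picks a vector $x_t$ in each of $T$ rounds and observes a noisy value of $\langle x_t,\theta^*\rangle$. Johnson, Sivakumar and Banerjee [11] proposed a general method for the case where a norm $R$ describes the structure of $\theta^*$. The method estimates $\theta^*$ by $R$-regularized least squares, places an ellipsoid around the estimate, and acts optimistically. On the unit ball, they state a regret bound of $\widetilde O(\psi\,w(\Omega_R)\sqrt{pT})$. Here $\psi$ is a norm compatibility constant and $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$.

Their analysis treats the collected data like a random design, with a restricted eigenvalue of order $t$. On the ball, however, $\sum_t\langle u,x_t\rangle^2$ is at most twice the regret for every unit vector $u\perp\theta^*$. An algorithm with low regret must therefore produce a very different design. The quality of a regularized estimator depends on the design, and here the estimator also steers the design. We ask:

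*Which design does optimism build around a regularized estimator, and what does that design do to the estimator?*

### 1.1 Previous Works

Optimism over ellipsoids was analyzed for least squares in [8, 1]. For $s$-sparse parameters, [2] obtains regret $\widetilde O(\sqrt{spT})$ from an online predictor, and [11] considers general norms. For rank-one $d\times d$ matrices, power iteration gives regret $\widetilde O(d\sqrt T)$ [10].

The design on the ball has been studied without structure. Banerjee et al. [4] show that $O(\sqrt T)$ regret forces the expected design to have smallest eigenvalue $\Omega(\sqrt T)$. The closest work is by Fan, Tan and Wei [9]. For a normalized ridge center and a radius $\beta\gg p^{5/2}$, they prove that the non-leading eigenvalues are asymptotically $\beta\sqrt{2T/(p+1)}$. The observation of isotropy, and this constant, are theirs. Ben Yahmed et al. [5] allow any positive radius with a ridge center, and prove sublinear regret and a smallest eigenvalue $\Omega(\beta\sqrt{t/p})$.

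The last two results depend on the choice of center. We need a statement for centers whose accuracy is not yet known, with an error small enough to verify the optimality conditions of a nonsmooth estimator.

### 1.2 Overview of Contributions

First, we prove a deterministic orthogonality theorem (Theorem 1). It allows arbitrary centers, radii and noise, and the ellipsoids need not contain $\theta^*$.

Second, we bound the regret for every norm by $(1+o(1))\sqrt{2\delta pT}$, with no logarithmic factor in the leading term (Theorem 2). The algorithm solves only polylogarithmically many regularized regressions. Theorem 3 gives a lower bound of the same order for sparse, group-sparse and low-rank parameters, whatever estimator and radii are used with so few refits. For these algorithms the remaining factor $\sqrt p$ cannot be removed, contrary to the closing conjecture of [11].

Third, we treat refitting in every round (Theorem 4). For decomposable norms, our regularization recovers the rate stated in [11]. Regularization of the form used in [11] gives linear regret on a 2-sparse parameter.

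Fourth, we show that the design can also repair the estimator (Theorem 5). If two Lasso estimates are played in turn, then at large horizons their average squared error meets the bound for least squares on the true support. The algorithm contains no debiasing step.

## 2 Problem Setting

Let $\|\cdot\|$ be the Euclidean norm, $\|u\|_D^2=u^\top Du$, and $2\le p\le T$. In round $t$ the algorithm selects $x_t$ with $\|x_t\|\le1$ and observes the reward $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\|\theta^*\|=1$. By symmetry of the ball, this is equivalent to the loss formulation of [11]. The regret is

$$R_T=\sum_{t=1}^T\big(1-\langle x_t,\theta^*\rangle\big).$$

Given $x_t$ and the past, we assume $\mathbb E f(\eta_t)\le\mathbb E f(g)$ for all convex $f$, where $g$ is standard Gaussian. Such noise is conditionally 1-sub-Gaussian. The assumption covers standard Gaussian noise and all martingale differences bounded by $\sqrt{2/\pi}$.

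Fix $m_0\ge1$ and put

$$D_t=m_0I+\sum_{i\le t}x_ix_i^\top,\qquad m_t=\lambda_{\min}(D_t),\qquad L=1+\log(1+T).$$

An *ellipsoid algorithm* chooses a center $c_t$ and a radius $\beta_t>0$ from the past, and then selects

$$(x_t,\widetilde\theta_t)\in\operatorname{argmax}\big\{\langle x,\theta\rangle:\ \|x\|\le1,\ \|\theta-c_t\|_{D_{t-1}}\le\beta_t\big\}.\tag{1}$$

The term $m_0I$ takes the place of the random initial rounds of [11] and keeps the ellipsoid bounded. The algorithm has *rank less than $N$* if its centers always span a space of dimension less than $N$.

## 3 Structured Estimation

Scale the norm so that $R\ge\|\cdot\|$, and define

$$\hat\theta_t(\mu)=\operatorname*{argmin}_\theta\ \tfrac12\sum_{i\le t}(y_i-\langle x_i,\theta\rangle)^2+\tfrac{m_0}2\|\theta\|^2+\mu R(\theta).$$

The regularization parameter of [11] is $\lambda_t=2\mu/t$. Let $\xi_t=\sum_{i\le t}\eta_ix_i$ and $\zeta_t=\xi_t-m_0\theta^*$. The error $\Delta=\hat\theta_t(\mu)-\theta^*$ is characterized by

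$$\zeta_t-D_t\Delta\in\mu\,\partial R(\theta^*+\Delta).\tag{2}$$

Monotonicity of $\partial R$ gives, for every $z\in\partial R(\theta^*)$,

$$\|\Delta\|_{D_t}^2\le\langle\zeta_t-\mu z,\Delta\rangle,\qquad\text{hence}\qquad\|\Delta\|_{D_t}\le\|\zeta_t-\mu z\|_{D_t^{-1}}.\tag{3}$$

For a standard Gaussian vector $g$, we measure structure by

$$\delta(\tau)=\mathbb E\operatorname{dist}^2\big(g,\tau\,\partial R(\theta^*)\big).$$

This is the worst-case normalized risk of proximal denoising [14]. Its minimum over $\tau$ is the usual estimate of the statistical dimension of the descent cone [3, 7].

It is controlled by the quantities in [11]. Let $E_r=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)+R(\Delta)/2\}$ and $\psi(E_r)=\sup_{E_r}R(u)/\|u\|$. For $\tau=2w(\Omega_R)+4\sqrt{\log p}$,

$$\sqrt{\delta(\tau)}\le\tfrac32\tau\,\psi(E_r)+2.\tag{4}$$

**Proof of (4).** The distance equals $\max_{\|u\|\le1}\langle g,u\rangle-\tau R'(\theta^*;u)$. Suppose the dual norm satisfies $R^*(g)\le\tau/2$. Then any $u$ with a positive value has a small positive multiple in $E_r$, so the distance is at most $\frac32\tau\psi(E_r)$. This includes $g=0$, so for other $g$ the distance exceeds this bound by at most $\|g\|$. By Fact 3 in the appendix, those $g$ have probability at most $p^{-2}$. Cauchy–Schwarz finishes the proof. ∎

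## 4 Algorithm

The regularization should match the noise in the weakly explored directions. That noise has size $\sqrt{m_t}$, which is much smaller than $\sqrt t$.

### 4.1 Algorithm

As in the rarely switching algorithm of [1], we refit only after the design has grown.

**Algorithm 1**

- Input: $R$, $T$, a threshold $\tau$, a radius $\beta$, and an accuracy $\epsilon$.
- Set $N=\lceil3L/\epsilon\rceil$, $m_0=N^2L/\epsilon^2$, $m_{\rm last}=m_0$ and $c_1=0$.
- For $t=1,\dots,T$:
  1. Play $x_t$ from (1) with radius $\beta$, and update $D_t$.
  2. Set $\mu_t=(1+\epsilon)\tau\sqrt{\lceil m_t\rceil}$.
  3. If $m_t\ge(1+\epsilon)m_{\rm last}$, set $c_{t+1}=\hat\theta_t(\mu_t)$ and $m_{\rm last}=m_t$. Otherwise set $c_{t+1}=c_t$.

There are at most $2L/\epsilon$ refits, so the rank is less than $N$. Problem (1) is a trust region problem and can be solved efficiently [12].

### 4.2 Regret Upper Bounds

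Under the conditions of Theorem 2, with high probability,

$$m_T=(1+O(\epsilon))\,\beta\sqrt{2T/p},\qquad R_T\le(1+O(\epsilon))\Big(\beta+\frac\delta\beta\Big)\sqrt{\frac{pT}2}.$$

The first regret term pays for exploration and the second for estimation. Since $\mu_t$ grows as $t^{1/4}$, the parameter $\lambda_t$ decays as $t^{-3/4}$.

## 5 Analysis

Section 5.2 describes the design, and Section 5.3 compares the noise with a Gaussian vector. Section 5.4 bounds the estimation error. Section 5.5 contains the regret bounds.

### 5.1 Assumptions and Notation

The letter $C$ denotes absolute constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large one. The accuracy $\epsilon$ is below a small absolute constant. We write $x=y\pm z$ for $|x-y|\le z$. For an ellipsoid algorithm, put

$$\rho_t=\|\widetilde\theta_t\|,\quad w_t=\|x_t\|_{D_{t-1}^{-1}},\quad a_t=c_t/\rho_t,\quad v_t=x_t-a_t,\quad V_t=\sum_{i\le t}v_iv_i^\top .$$

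The point $\widetilde\theta_t$ has maximal norm in the ellipsoid, and $x_t=\widetilde\theta_t/\rho_t$ is a unit vector. Thus $m_{t-1}\le m_t\le m_{t-1}+1$. Projecting the actions orthogonally to $\theta^*$ gives

$$2R_T=\sum_t\|x_t-\theta^*\|^2\ge(p-1)(m_T-m_0).\tag{5}$$

### 5.2 Orthogonality of the Design

The following result replaces the restricted eigenvalue condition.

**Theorem 1** *Run any ellipsoid algorithm, and let $L_t=1+\log(m_t/m_0)\le L$. For every unit vector $u$ orthogonal to $c_1,\dots,c_t$ and every $\Delta\in\mathbb R^p$,*

$$\big|u^\top D_t\Delta-m_t\langle u,\Delta\rangle\big|\le\sqrt{L_t}\,\|\Delta\|_{D_t}.\tag{6}$$

*In particular, $\sqrt{m_t}\le\|u\|_{D_t}\le\sqrt{m_t}+\sqrt L$. Moreover,*

$$V_t\preceq3m_tI,\qquad A_t:=I+\sum_{i\le t}a_ia_i^\top\preceq8D_t.\tag{7}$$

We first examine one round. The inequality $\gamma\le m$ below is the classical optimality condition for trust region problems [12].

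**Lemma 1** *Drop the index $t$, and write $D=D_{t-1}$ and $m=m_{t-1}$. Then $v=\gamma D^{-1}x$, where $\gamma=\beta/(\rho w)\le m$. Also $\|a\|\le1$, and*

$$\frac{\beta^2}{\rho^2m}-\frac\beta\rho\|a\|_{D^{-1}}\le\|v\|^2\le\frac{\beta^2}{\rho^2m}.\tag{8}$$

**Proof.** Since $\widetilde\theta$ maximizes $\langle x,\cdot\rangle$ over the ellipsoid, $\widetilde\theta-c=\beta D^{-1}x/w$. This gives the formula for $v$, and also $D(\widetilde\theta-c)=\gamma\widetilde\theta$.

If $\widetilde\theta+h$ is another boundary point, then

$$2\gamma\langle\widetilde\theta,h\rangle+\|h\|_D^2=0,\qquad 2\langle\widetilde\theta,h\rangle+\|h\|^2\le0.$$

Hence $\gamma\|h\|^2\le\|h\|_D^2$. The directions of these chords are dense, so $\gamma\le m$. It follows that $a=(I-\gamma D^{-1})x$ has norm at most one.

Finally, $\|v\|_D=\beta/\rho$ and $\langle x,v\rangle=\beta w/\rho\ge\beta^2/(\rho^2m)$. Together with $\|v\|^2=\langle x,v\rangle-\langle a,v\rangle$, these give (8). ∎

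**Proof of Theorem 1.** Let $f(m)=m^2+m$. By Lemma 1, the Sherman–Morrison formula and $w_i^2\le1/m_{i-1}$,

$$v_iv_i^\top=\gamma_i^2(1+w_i^2)\big(D_{i-1}^{-1}-D_i^{-1}\big)\preceq f(m_{i-1})\big(D_{i-1}^{-1}-D_i^{-1}\big).$$

Summation by parts gives

$$V_t+f(m_t)D_t^{-1}\preceq(m_0+1)I+\sum_{i\le t}\big(f(m_i)-f(m_{i-1})\big)D_i^{-1}.$$

The $i$-th summand is at most $\big(2(m_i-m_{i-1})+\log(m_i/m_{i-1})\big)I$. Therefore

$$m_0I+V_t+m_t^2D_t^{-1}\preceq(2m_t+L_t)I.\tag{9}$$

This implies the first part of (7). The second follows from $a_ia_i^\top\preceq2x_ix_i^\top+2v_iv_i^\top$.

If $u$ is orthogonal to the centers, then $\langle u,x_i\rangle=\langle u,v_i\rangle$, so $u^\top D_tu=m_0+u^\top V_tu$. By (9),

$$\|(D_t-m_tI)u\|_{D_t^{-1}}^2=u^\top D_tu-2m_t+m_t^2\,u^\top D_t^{-1}u\le L_t.$$

Cauchy–Schwarz gives (6). Taking $\Delta=u$ bounds $\|u\|_{D_t}$. ∎

The span of the centers grows with time. Let $P_t$ project onto the orthogonal complement of $c_1,\dots,c_t$, and split the action as

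$$x_t=b_t+q_t,\qquad b_t=P_tx_t.$$

Both parts are known before $\eta_t$ is drawn.

**Lemma 2** *If the rank is less than $N$, then $\sum_{i\le t}b_ib_i^\top\preceq(\sqrt{m_t}+N\sqrt L)^2I$.*

**Proof.** Divide the first $t$ rounds into at most $N$ intervals $(i,j]$ on which the projection is a fixed $P$. By Theorem 1, such an interval contributes

$$P(D_j-D_i)P\preceq\big(m_j-m_i+2\sqrt{m_tL}+L\big)I.$$

Summing over the intervals proves the claim. ∎

### 5.3 Bound on the Regularization Parameter

We now show that the regularization absorbs the noise as well as it would in Gaussian denoising. The first step is a standard replacement argument.

**Lemma 3** *Let $f$ be convex and 1-Lipschitz, let $u_i$ be predictable vectors, and let $W_t=\sum_{i\le t}u_iu_i^\top$. For fixed $t$ and $\sigma>0$,*

$$\mathbb P\Big(W_t\preceq\sigma^2I\ \text{ and }\ f\Big(\frac1\sigma\sum_{i\le t}\eta_iu_i\Big)>\mathbb Ef(g)+\sqrt{8L}\Big)\le e^{-4L}.$$

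**Proof.** Replace $u_i$ by zero from the first index at which $W_i\not\preceq\sigma^2I$. This change is predictable. For $r>0$, let $F=\exp(rf(\cdot/\sigma))$, which is convex, and put

$$Z_j=\mathbb E_gF\Big(\sum_{i\le j}\eta_iu_i+(\sigma^2I-W_j)^{1/2}g\Big).$$

Given the past, $Z_j$ is a convex function of $\eta_j$, and its mean under a Gaussian $\eta_j$ is $Z_{j-1}$. So $Z_j$ is a supermartingale. Jensen's inequality and Fact 3 give

$$\mathbb EF\Big(\sum_{i\le t}\eta_iu_i\Big)\le Z_0\le\exp\big(r\,\mathbb Ef(g)+r^2/2\big).$$

Apply Markov's inequality with $r=\sqrt{8L}$. ∎

**Lemma 4** *Suppose the rank is less than $N$ and $m_0\ge N^2L/\epsilon^2$. Fix a nonempty closed convex set $\mathcal K$, and let $\sigma_t=(1+\epsilon)\sqrt{\lceil m_t\rceil}$. With probability at least $1-1/T$, for all $t\le T$,*

$$\min_{z\in\mathcal K}\|\xi_t-\sigma_tz\|_{D_t^{-1}}\le(1+2\epsilon)\sqrt{\mathbb E\operatorname{dist}^2(g,\mathcal K)}+C\sqrt{NL}.$$

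**Proof.** Lemma 2 gives $\sum_{i\le t}b_ib_i^\top\preceq(1+\epsilon)^2m_tI\preceq\sigma_t^2I$. Apply Lemma 3 to $f=\operatorname{dist}(\cdot,\mathcal K)$, with a union bound over $t$ and the possible values of $\lceil m_t\rceil$. With probability at least $1-1/(2T)$, each $t$ admits $z\in\mathcal K$ with

$$\Big\|\sum_{i\le t}\eta_ib_i-\sigma_tz\Big\|_{D_t^{-1}}\le\frac{\sigma_t}{\sqrt{m_t}}\big(\mathbb Ef(g)+\sqrt{8L}\big).$$

Here $\sigma_t/\sqrt{m_t}\le1+2\epsilon$.

The vectors $q_i$ span fewer than $N$ dimensions. Since $q_i=x_i-b_i$, they satisfy $I+\sum_{i\le t}q_iq_i^\top\preceq6D_t$. Fact 2 then gives $\|\sum_{i\le t}\eta_iq_i\|_{D_t^{-1}}^2\le18NL$ for all $t$, with probability at least $1-1/(2T)$. Add the two bounds. ∎

### 5.4 Estimation Error Bounds with High Probability

**Lemma 5** *Let $\delta\ge\max\{\delta(\tau),L^3/\epsilon^6\}$. With probability at least $1-1/T$, Algorithm 1 satisfies $\|c_t-\theta^*\|^2\le(1+C\epsilon)\delta/m_{t-1}$ for all $t\le T$.*

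**Proof.** We have $NL\le m_0\le16\epsilon^2\delta$ and $\|m_0\theta^*\|_{D_t^{-1}}\le\sqrt{m_0}$. Lemma 4 with $\mathcal K=\tau\partial R(\theta^*)$, together with (3), gives

$$\|\hat\theta_t(\mu_t)-\theta^*\|_{D_t}\le(1+C\epsilon)\sqrt\delta.$$

The initial center obeys the same bound at $t=0$. In round $t$, the refit rule ensures $m_{t-1}\le(1+\epsilon)m_{\rm last}$. ∎

For decomposable norms [13], the number of refits need not be limited. Call $R$ *decomposable at* a subspace $S\ni\theta^*$ if $R(u+u')=R(u)+R(u')$ whenever $u\in S$ and $u'\perp S$. Put $k=\dim S$ and $\psi=\sup_{u\in S}R(u)/\|u\|$. This covers all three examples in [11].

**Lemma 6** *Let $R$ be decomposable at $S$, let $m_0\ge4(k+\psi^2)L$, and let $\tau=C_0(w(\Omega_R)+\sqrt L)$. Suppose each center is either zero or an earlier estimate $\hat\theta_t(\mu)$ with $\tau\le\mu/\sqrt{m_t}\le2\tau$. With probability at least $1-1/T$, all such estimates lie in $S$ and satisfy*

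$$\|\hat\theta_t(\mu)-\theta^*\|_{D_t}\le2\sqrt{m_0}+2\tau\psi.$$

**Proof.** We use the primal-dual witness method [15] inside an induction on $t$. Let $P$ project onto $S^\perp$. By Fact 2 on $S$, and by Lemma 3 with $f=R^*$, the following hold for all $t$ with the stated probability:

- $\langle\xi_t,u\rangle\le\sqrt{m_0}\,\|u\|_{D_t}$ for all $u\in S$;
- $R^*(P\xi_t)\le C\sqrt{m_t}\,(w(\Omega_R)+\sqrt L)$ whenever $\sum_{i\le t}Px_ix_i^\top P\preceq3\lceil m_t\rceil I$.

Suppose $c_1,\dots,c_t\in S$. Then $Px_i=Pv_i$, so the condition in the second item holds by (7). Let $\Delta$ be the error of the estimator restricted to $S$. The argument for (3) gives

$$\|\Delta\|_{D_t}\le2\sqrt{m_0}+\mu\psi/\sqrt{m_t}.$$

By (6), $R^*(PD_t\Delta)\le\|PD_t\Delta\|\le\sqrt L\|\Delta\|_{D_t}$. Consequently

$$R^*\big(P(\zeta_t-D_t\Delta)\big)\le C\sqrt{m_t}\,\big(w(\Omega_R)+\sqrt L\big)+\mu/2\le\mu.$$

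By decomposability, the restricted estimator satisfies (2). It therefore equals $\hat\theta_t(\mu)$, and $c_{t+1}\in S$. ∎

### 5.5 Regret Analysis

#### 5.5.1 Upper Bound for Every Norm

**Theorem 2** *Let $R$ be any norm, and suppose*

$$\delta\ge\max\Big\{\delta(\tau),\frac{L^3}{\epsilon^6}\Big\},\qquad p\ge\frac{4L^2}{\epsilon^3},\qquad T\ge\frac{C_0L^2}{\epsilon^{10}}\,p\Big(\beta+\frac\delta\beta\Big)^2.$$

*With probability at least $1-1/T$, Algorithm 1 satisfies*

$$(1-C\epsilon)\,\beta\sqrt{\frac{pT}2}\ \le\ R_T\ \le\ (1+C\epsilon)\Big(\beta+\frac\delta\beta\Big)\sqrt{\frac{pT}2}.$$

*For $\beta=\sqrt\delta$, the upper bound is $(1+C\epsilon)\sqrt{2\delta pT}$.*

Apart from powers of $L$ and $\epsilon$, the condition on $T$ only asks that the bound be smaller than $T$. The proof rests on a deterministic lemma.

**Lemma 7** *Suppose the radius is a constant $\beta$, the rank is less than $N\le\epsilon^2p/L$, and $\|c_t-\theta^*\|^2\le E^2/m_{t-1}$ for all $t\le T$. Let*

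$$m_*\ge\max\big\{m_0,\ ((\beta+E)^2+L)/\epsilon^2\big\},\qquad t_0=\min\{t:m_t\ge m_*\}.$$

*If $pLm_*^2/(\epsilon\beta)^2\le n\le T$, then $t_0\le8pLm_*^2/\beta^2$ and*

$$m_n=(1\pm C\epsilon)\beta\sqrt{\frac{2n}p},\qquad\sum_{t_0<t\le n}\frac1{m_{t-1}}=(1\pm C\epsilon)\frac{\sqrt{2pn}}\beta,\tag{10}$$

$$R_n\le2t_0+(1+C\epsilon)\Big(\beta\sqrt{\frac{pn}2}+\frac12\sum_{t_0<t\le n}\|c_t-\theta^*\|^2\Big).\tag{11}$$

**Proof.**

*1. Initial rounds.* We have $|\rho_t-1|\le(\beta+E)/\sqrt{m_{t-1}}$. For $t\le t_0$ this gives $\rho_tm_{t-1}\le2m_*$, so $w_t\ge\beta/(2m_*)$ by Lemma 1. Fact 1 gives $\sum_tw_t^2\le2pL$. Hence $t_0\le8pLm_*^2/\beta^2\le8\epsilon^2n$. For $t>t_0$ we have $\rho_t=1\pm\epsilon$.

*2. Growth of the design.* Put

$$\bar m=\beta\sqrt{2n/p},\qquad h_t=\frac{\beta^2}p\sum_{t_0<i\le t}\frac1{m_{i-1}},$$

and note that $m_*\le\epsilon\bar m$. We compute $\operatorname{tr}V_t$ in two ways for $t_0\le t\le n$.

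Let $U$ be the span of $\theta^*$ and the centers, so that $\dim U\le N$. By Theorem 1, the quadratic form of $V_t$ lies in $[m_t-m_0,(1+\epsilon)^2m_t]$ on unit vectors of $U^\perp$. It lies in $[0,3m_t]$ on unit vectors of $U$. Thus

$$\operatorname{tr}V_t=(1\pm C\epsilon)pm_t\pm\epsilon p\bar m.$$

On the other hand, (7) and Fact 1 give $\sum_t\|a_t\|^2_{D_{t-1}^{-1}}\le16NL\le16\epsilon^2p$. Sum (8), apply Cauchy–Schwarz, and use $\operatorname{tr}V_{t_0}\le3p(m_*+1)$. This gives

$$\operatorname{tr}V_t=(1\pm C\epsilon)ph_t\pm C\epsilon p\bar m.$$

With $h_t^+=h_t+C\epsilon\bar m$ and $h_t^-=(h_t-C\epsilon\bar m)_+$, the two expressions imply

$$(1-C\epsilon)h_t^-\le m_t\le(1+C\epsilon)h_t^+.$$

Now $h_t-h_{t-1}=\beta^2/(pm_{t-1})$ and $m_t\le(1+\epsilon)m_{t-1}$. In each round, therefore, $(h_t^+)^2$ grows by at least $(1-C\epsilon)2\beta^2/p$, and $(h_t^-)^2$ grows by at most $(1+C\epsilon)2\beta^2/p$. Summing gives $h_n=(1\pm C\epsilon)\bar m$, and (10) follows.

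*3. Regret.* Let $\Delta_t=c_t-\theta^*\in U$, and let $P_U$ project onto $U$. For $t>t_0$,

$$2\rho_t\big(1-\langle x_t,\theta^*\rangle\big)\le\|\Delta_t+\rho_tv_t\|^2\le(1+\epsilon)\|\Delta_t\|^2+\frac{\beta^2}{m_{t-1}}+\frac{\rho_t^2}\epsilon\|P_Uv_t\|^2.$$

By (7), the last terms sum to at most $CNm_n/\epsilon\le C\epsilon p\bar m$. Each initial round costs at most 2. Together with (10), this proves (11). ∎

**Proof of Theorem 2.** By Lemma 5, Lemma 7 applies with $E^2=(1+C\epsilon)\delta$, $m_*=C(\beta^2+\delta)/\epsilon^2$ and $n=T$. The condition on $T$ makes $t_0\le\epsilon(\beta+\delta/\beta)\sqrt{pT}$. The upper bound follows from (10) and (11), and the lower bound from (5) and (10). ∎

#### 5.5.2 Lower Bound for Every Estimator

With unrestricted centers and tiny radii, an ellipsoid algorithm can imitate any algorithm that plays unit vectors. For algorithms of low rank, Theorem 1 limits how much can be learned.

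**Theorem 3** *Let the noise be standard Gaussian. Consider any ellipsoid algorithm of rank less than $N$, with arbitrary data-dependent centers and radii. Let $\Theta$ be a set of unit vectors with pairwise distances in $[\varrho,4\varrho]$, and suppose $H=\log|\Theta|\ge2048(m_0+N^2L)$. Then for some $\theta^*\in\Theta$, with probability at least $1/2$,*

$$R_T\ge\min\Big\{\frac{T\varrho^2}8,\ \frac{pH}{2048\varrho^2}\Big\}.$$

**Proof.** Let $M=H/(256\varrho^2)$. Since $\varrho\le2$, we have $M\ge2(m_0+N^2L)$. Stop the experiment at time $T$ or when $m_t$ first exceeds $M$. By Lemma 2, the stopped sum $\sum_tb_tb_t^\top$ is at most $3MI$.

Fix $\theta_0\in\Theta$. Let $Q_z$ be the law of the stopped experiment when the reward means are $\langle x_t,\theta_0\rangle+\langle q_t,z\rangle$. Let $Q$ be the average of $Q_z$ over a standard Gaussian $z$. Evaluating this Gaussian integral shows that, for every path and every $z$,

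$$\log\frac{dQ_z}{dQ}\le\frac12\|z\|^2+\frac12\log\det\Big(I+\sum_tq_tq_t^\top\Big)\le\frac{\|z\|^2+NL}2.$$

Take $z=\theta-\theta_0$. The reward means under the true law $\mathbb P_\theta$ and under $Q_z$ differ by $\langle b_t,z\rangle$. Hence

$$\mathrm{KL}(\mathbb P_\theta\|Q)\le\tfrac12(3M+1)\,16\varrho^2+\tfrac12NL\le H/4.$$

By Fano's inequality, any rule for identifying $\theta$ from the stopped experiment fails with average probability at least $1/2$.

Suppose the regret is below the claimed bound. Then (5) gives $m_T\le M$, so the experiment runs to time $T$. The average action is within $\sqrt{2R_T/T}<\varrho/2$ of $\theta^*$, and its nearest point in $\Theta$ identifies $\theta^*$. This event therefore has average probability at most $1/2$. ∎

#### 5.5.3 Refitting in Every Round

**Theorem 4** *Let $c_1=0$ and $c_{t+1}=\hat\theta_t(\mu_t)$ for every $t$, with constant radius $\beta$. Each of the following holds with probability at least $1-1/T$.*

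*(a) Let $R$ and $\tau$ be as in Lemma 6. Take $m_0=4(k+\psi^2)L$, $\mu_t=\tau\sqrt{m_t}$ and $\beta=2\sqrt{m_0}+2\tau\psi$. Then*

$$R_T\le CL\,\psi\,(w(\Omega_R)+1)\sqrt{pT}.$$

*(b) Let $R=\|\cdot\|_1$, $m_0=1$ and $\mu_t=\lambda\sqrt t$, where $\lambda\ge C_0\sqrt L$ and $\beta\le K\lambda$. Put $\alpha=1/(68+2K^2)$ and $\theta^*=(\sqrt{1-\alpha^2},\alpha,0,\dots,0)$. Then*

$$R_T\ge\frac{\alpha^2T}4-\frac{\lambda\sqrt T}{4\alpha}.$$

The tuning of [11] has the form in (b), with $\lambda$ of order $\sqrt{\log T}$ and $K$ independent of $T$. In that range the lower bound is linear in $T$.

**Proof of (a).** By Lemma 6, every ellipsoid contains $\theta^*$. As in [8], the regret in round $t$ is at most $\langle x_t,\widetilde\theta_t-\theta^*\rangle\le2\beta w_t$. Fact 1 gives $R_T\le2\beta\sqrt{2pLT}$. Finally, $k\le C\psi^2w(\Omega_R)^2$, because the Euclidean unit ball of $S$ lies in $\psi\Omega_R$. ∎

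**Proof of (b).** By Fact 2 in each coordinate, with the stated probability,

$$|\zeta_{t,j}|\le C\sqrt{L(D_t)_{jj}}\le C\sqrt{Lt}\qquad\text{for all }t\ge1\text{ and all }j.$$

We show by induction that all centers are multiples of $e_1$. Assume this for $c_1,\dots,c_t$. By (7), $Y_i:=(D_i)_{22}$ lies in $[m_i,4m_i]$ for $i\le t$.

Suppose $1\le i<t$ and $Y_i\ge32\mu_i$. Then $m_i\ge8\mu_i$ and $|(D_i)_{12}|\le2(D_i)_{11}$. The first coordinate of (2) gives

$$|c_{i+1,1}-\theta^*_1|\le2\alpha+2\mu_i/m_i\le2\alpha+1/4.$$

Hence $\rho_{i+1}\ge\|c_{i+1}\|\ge1/2$, and (8) yields $Y_{i+1}-Y_i\le K^2\lambda/(2\sqrt i)$. If instead $Y_i<32\mu_i$, then $Y_{i+1}\le32\mu_i+1$. Since $Y_1\le2$, we conclude that

$$m_t\le Y_t\le(34+K^2)\mu_t=\mu_t/(2\alpha).\tag{12}$$

Let $\bar\theta$ be the estimator at time $t$ restricted to multiples of $e_1$, and let $\Delta=\bar\theta-\theta^*$. It is obtained by soft thresholding, so

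$$\|\bar\theta\|_{D_t}\le\frac{|(D_t\theta^*+\zeta_t)_1|}{\sqrt{(D_t)_{11}}}\le\sqrt{1+t}+C\sqrt L.$$

Thus $\|\Delta\|_{D_t}\le2\sqrt{1+t}+C\sqrt L$. Apply (6) with $u=e_j$ for $j\ge2$, using $L_t\le\min\{L,2t\}$:

$$|(\zeta_t-D_t\Delta)_j|\le\alpha m_t+C\sqrt{Lt}\le\mu_t.$$

By (2), $c_{t+1}=\bar\theta$, which completes the induction. Finally,

$$2R_T\ge\sum_t(x_{t,2}-\alpha)^2\ge\alpha^2T/2-Y_T,$$

and (12) bounds $Y_T$. ∎

#### 5.5.4 Removal of the Shrinkage Bias

Inside the span of the centers, the design can be much stronger than $m_tI$. Two Lasso estimates with the correct signs differ by a multiple of their bias, so playing both explores the bias direction.

Let $R=\|\cdot\|_1$, and let $\tau$ be as in Lemma 6. Run Algorithm 1 with $\epsilon=L^{-3}$, $m_0=8sL$ and $\beta=\sqrt s$, and change the refit step as follows. Compute both $\hat\theta_t(\tau\sqrt{m_t})$ and $\hat\theta_t(2\tau\sqrt{m_t})$, and use them as centers in alternate rounds until the next refit. The rank is less than $N=\lceil5L/\epsilon\rceil$.

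**Theorem 5** *Suppose $\theta^*$ has exactly $s\ge L^{C_0}$ nonzero entries, each of magnitude at least $\theta_{\min}$, and $T\ge L^{C_0}ps/\theta_{\min}^4$. With probability at least $1-2/T$, the alternating algorithm has*

$$R_T\le(1+C/L)\sqrt{2spT}.$$

On the design $m_tI$, these estimates would have squared bias at least $s\tau^2/m_t\ge sL/m_t$. The proof shows that their average squared error is at most about $s/m_t$.

**Proof.** The assumptions make $L$ large, and $\tau\le C\sqrt L$. Let $S$ be the coordinate subspace of the support of $\theta^*$. By Lemma 6, all centers lie in $S$, and Lemma 7 applies with $E=C\sqrt{sL}$ and $m_*=sL^8$. In particular, $t_0\le\sqrt{spT}/L$.

Let $t_1<t_2<\cdots$ be the refit times from $t_*=psL^{25}/\theta_{\min}^4$ onward. Let $n_j$ be the number of rounds that use the estimates computed at time $t_j$. By (10) and the refit rule, $t_1\le2t_*$ and $n_j\le C\epsilon t_j$. Rounds up to $t_1$ contribute at most $CL\sqrt{spt_*}\le\sqrt{spT}/L$ to the sum in (11).

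At time $t_j$, both estimates are at distance less than $\theta_{\min}$ from $\theta^*$, so they have its sign vector $z$. Let $G_j$ be the block of $D_{t_j}$ on the support, and let $\mu=\tau\sqrt{m_{t_j}}$. By (2), the two errors are $o_j-d_j$ and $o_j-2d_j$, where

$$o_j=G_j^{-1}(\zeta_{t_j})_S,\qquad d_j=\mu\,G_j^{-1}z.$$

*1. The least squares part.* For any $\zeta$, we have $\|\zeta_S\|_{G_j^{-1}}=\min_{u\perp S}\|\zeta-u\|_{D_{t_j}^{-1}}$. Apply Lemma 4 with $\mathcal K=S^\perp$, and note that $m_0/\sqrt{m_{t_j}}\le\epsilon\sqrt s$. This gives $\|o_j\|^2\le(1+C\epsilon)s/m_{t_j}$. By (10),

$$\sum_jn_j\|o_j\|^2\le(1+C\epsilon)\sqrt{2spT}.\tag{13}$$

*2. The bias.* Let $\Psi_j=z^\top G_j^{-1}z\le s/m_{t_j}$. For the last $j$, define $G_{j+1}$ and $\Psi_{j+1}$ at time $T$.

If $n_j\ge2$, each estimate is played at least $n_j/3$ times. Their difference is $d_j$, so (7) gives $\|d_j\|^2_{G_{j+1}^{-1}}\le C/n_j$. This bound is trivial if $n_j=1$. By Cauchy–Schwarz,

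$$\|d_j\|^2=\mu\,d_j^\top\big(G_j^{-1}-G_{j+1}^{-1}\big)z+\mu\,d_j^\top G_{j+1}^{-1}z\le\tau\|d_j\|\sqrt{\Psi_j-\Psi_{j+1}}+C\tau\sqrt{s/n_j}.$$

Hence $\|d_j\|^2\le\tau^2(\Psi_j-\Psi_{j+1})+C\tau\sqrt{s/n_j}$. Since $\Psi_j\le C\sqrt{sp/t_j}$, summation by parts gives $\sum_jt_j(\Psi_j-\Psi_{j+1})\le C\sqrt{spT}$. Therefore

$$\sum_jn_j\|d_j\|^2\le C\epsilon L\sqrt{spT}+C\sqrt{LsNT}\le CL^{-2}\sqrt{spT}.\tag{14}$$

By (13), (14) and Minkowski's inequality, the sum in (11) is at most $(1+C/L)\sqrt{2spT}$. Substituting it into (11) proves the theorem. ∎

#### 5.5.5 Examples

We apply Theorem 2 with $\beta=\sqrt\delta$, under its conditions on $\delta$, $p$ and $T$. The bounds on $\delta(\tau)$ come from the standard subdifferential calculations of [7, 3], with Fact 3 bounding the thresholded terms.

**Corollary 1 ($s$-sparse $\theta^*$)** *For the $L_1$ norm and $\tau=\sqrt{2\log(p/s)}$, we may take $\delta=2s\log(ep/s)$. Then $R_T\le(2+C\epsilon)\sqrt{s\log(ep/s)\,pT}$.*

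**Corollary 2 (Group-sparse $\theta^*$)** *Suppose $s$ out of $J$ disjoint groups of size $k$ are active. For the group norm and $\tau=\sqrt k+\sqrt{2\log(J/s)}$, we may take $\delta=s(k+\tau^2+2)$. Then $R_T\le C\sqrt{s(k+\log(J/s))\,pT}$.*

**Corollary 3 (Low-rank $\theta^*$)** *For $d\times d$ matrices of rank at most $r$, the nuclear norm and $\tau=2\sqrt d$, we may take $\delta=8rd$. Then $R_T\le(4+C\epsilon)\sqrt{rd^3T}$.*

These orders are optimal among ellipsoid algorithms with $m_0+N^2L\le\delta/C$, provided $2\le s\le p/2$ in Corollary 1 and $2\le s\le J/2$ in Corollary 2. To see this, fix a coordinate vector $e$. Standard volume and Gilbert–Varshamov arguments give a $1/2$-separated set of $\exp(\Omega(\delta))$ unit vectors $u\perp e$ such that $\sqrt{1-4\varrho^2}\,e+2\varrho u$ has the required structure. Theorem 3 with $\varrho^4=pH/T$ then gives regret $\Omega(\sqrt{\delta pT})$.

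## 6 Conclusions

On the unit ball, optimism builds a nearly orthogonal design outside the span of its centers. This determines the scale of the regularization and bounds the regret for any norm by its denoising risk. It also limits what algorithms of low rank can learn. For rank-one matrices they pay $d^{3/2}\sqrt T$, although $\widetilde O(d\sqrt T)$ is attainable by other means [10]. Inside the span of the centers, the design can be strong enough to remove the bias of the Lasso.

Two questions remain open. Theorem 2 limits the number of refits, and we have lifted this limit only for decomposable norms, at the cost of a logarithm. We also do not know whether playing several points of the regularization path removes the bias for every norm.

## A Definitions and Properties

The Gaussian width of a set $\Omega$ is $w(\Omega)=\mathbb E\sup_{u\in\Omega}\langle g,u\rangle$, so $w(\Omega_R)=\mathbb ER^*(g)$.

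In Facts 1 and 2, let $\|u_t\|\le1$, $\nu\ge1$ and $W_t=\nu I+\sum_{i\le t}u_iu_i^\top$. Put $\ell_t=\log(\det W_t/\det W_0)$. If the $u_t$ span at most $k$ dimensions, then $\ell_T\le kL$.

**Fact 1** ([8, 1]) $\sum_{t\le T}\|u_t\|^2_{W_{t-1}^{-1}}\le2\ell_T$.

**Fact 2** ([1], Theorem 1) Suppose the $u_t$ are predictable and the noise is conditionally 1-sub-Gaussian. With probability at least $1-\alpha$, for all $t$,

$$\Big\|\sum_{i\le t}\eta_iu_i\Big\|^2_{W_t^{-1}}\le\ell_t+2\log(1/\alpha).$$

**Fact 3** ([6], Theorems 5.5 and 5.6) For 1-Lipschitz $f$ and $r\ge0$,

$$\mathbb Ee^{r(f(g)-\mathbb Ef(g))}\le e^{r^2/2},\qquad\mathbb P\big(f(g)>\mathbb Ef(g)+r\big)\le e^{-r^2/2}.$$

**Fact 4** (Fano's inequality) Suppose $\mathrm{KL}(\mathbb P_\theta\|Q)\le h$ for all $\theta$ in a finite set $\Theta$. Then every rule for identifying $\theta$ has average error probability at least $1-(h+\log2)/\log|\Theta|$.
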